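# Augmented Lagrangian algorithms with finitely or infinitely many constraints: a sharp growth threshold for convergence under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Castillo and Martínez proved, for a broad class of penalty functions, that a limit point of the safeguarded Augmented Lagrangian algorithm is a KKT point unless an extended Mangasarian-Fromovitz condition fails there. We extend their theorem to constraints indexed by a compact metric space. We then replace the Mangasarian-Fromovitz condition, at feasible points, by the local error bound. This second step assumes one more axiom on the penalty function, a normal-cone stopping test, comparable penalty parameters on the violated constraints, and a condition that links the growth of the penalty to the size of the index set. For finitely many $C^1$ constraints the last condition is automatic, and the result applies to all 56 tested methods covered by the original theorem. In general the condition holds if $d<\alpha(q+1)$, where $d$ is a dimension-like exponent of the family of constraints, $\alpha$ is the Hölder exponent of their gradients and $q$ is the growth order of the derivative of the penalty. For penalties of power type the conclusion can fail whenever $d\ge\alpha(q+1)$. Thus, for constraints with Lipschitz gradients and Lipschitz dependence on an index that ranges over boxes, the quadratic method has the guarantee only up to dimension one, whereas the exponential method has it in every dimension.

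**Key words:** Nonlinear programming, semi-infinite programming, Augmented Lagrangian methods, nonquadratic penalties, error bounds, global convergence.

## 1 Introduction

The subject of this paper is the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x,t)\le 0\ \ \forall\, t\in T,\qquad x\in\Omega. \tag{1}$$

Here $\Omega\subset\mathbb R^n$ is nonempty, convex and compact, and $T$ is a nonempty compact metric space. The functions $f$, $g$ and their gradients with respect to $x$ are continuous in $(x,t)$ for $x$ in a neighborhood of $\Omega$. No convexity is required of them. The space $T$ carries a finite Borel measure $\nu$ that is positive on nonempty open sets. Ordinary nonlinear programming is the case $T=\{1,\dots,m\}$ with the counting measure.

Let $F$ be the feasible set and let $V(x)=\max_{t\in T}g(x,t)_+$. The *error bound* holds at $x_*\in F$ if there is $\kappa>0$ such that

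$$\operatorname{dist}(x,F)\le\kappa V(x)\quad\text{for all } x\in\Omega \text{ near } x_*. \tag{2}$$

For finite $T$, Birgin, Castillo and Martínez [8] compared 65 Augmented Lagrangian methods, of which 56 satisfy three simple axioms. Under those axioms, Theorem 2 of [8] states that each limit point is degenerate or KKT. A feasible point is degenerate when the Mangasarian-Fromovitz condition fails. This occurs at every feasible point once an equality is written as two inequalities, although (2) often holds in that situation.

Later work concentrated on the quadratic Powell-Hestenes-Rockafellar (PHR) method. The constraint qualification was weakened to constant positive linear dependence [1, 2], to cone continuity [6] and to quasinormality [3]. The weakest possible condition for PHR, formulated through the sequences of the method itself, was identified in [4]. The result closest to ours is due to Andreani, Haeser, Prado and Secchin [5]. For PHR and finitely many constraints with locally Lipschitz gradients, they proved that the error bound is the weakest constraint qualification that keeps the multipliers bounded, and it therefore gives KKT limit points. Kanzow and Krüger [15] carried this theory to composite objectives. The exponential method was analyzed under constant-rank type conditions in [13].

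For infinite $T$, integral penalties were studied in [12] and, for convex problems, in [7]. The quadratic method in Banach spaces has been analyzed under Robinson's condition [10] and under asymptotic KKT regularity [9]. Neither condition follows from the error bound.

We show that the theorem of [8] holds for problem (1), and that it can be strengthened so that the error bound suffices at feasible points (Theorem 3). The strengthening needs the additional hypotheses listed in the abstract. It goes beyond the convergence result of [5] in three ways.

- It covers general penalty functions. For finite $T$ it applies to all 56 methods, with constraints that are only $C^1$.
- It covers infinitely many constraints. There the multipliers may diverge under the error bound (Example 2), so the KKT conditions need a different proof.
- It distinguishes between penalty functions by a sharp threshold (Theorem 4 and Table 1). PHR can fail under the error bound with a two-dimensional index set and bilinear data, on a problem where the exponential method has the guarantee.

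Section 2 contains the algorithm and the convergence theorems. Section 3 applies them to the methods of [8]. Section 4 explains how the algorithmic hypotheses can be enforced. Section 5 proves sharpness, and Section 6 gives conclusions and limitations.

**Notation.** We write $y_+=\max\{0,y\}$ and $\|\cdot\|$ for the Euclidean norm. The symbol $\nabla$ always refers to $x$. The projection onto $\Omega$ is $\mathcal P$, and $N_\Omega(x)$ is the normal cone of $\Omega$ at $x$. All measures are nonnegative.

## 2 Main algorithm and convergence

Fix $\rho_{\min}>0$ and $0<\mu_{\min}<\mu_{\max}$, and put $Q=[\rho_{\min},\infty)\times[\mu_{\min},\mu_{\max}]$. Let $P:\mathbb R\times Q\to\mathbb R$ and $P'=\partial P/\partial y$ be continuous. The axioms of [8] are the following.

**Axiom A1:** $P'\ge0$.

**Axiom A2:** If $(\rho_k,\mu_k)\in Q$, $\rho_k\to\infty$ and $y_k\to y>0$, then $P'(y_k,\rho_k,\mu_k)\to\infty$.

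**Axiom A3:** If $(\rho_k,\mu_k)\in Q$, $\rho_k\to\infty$ and $y_k\to y<0$, then $P'(y_k,\rho_k,\mu_k)\to0$.

PHR corresponds to $P'=(\mu+\rho y)_+$ and the exponential method to $P'=\mu e^{\rho y}$. For a bounded Borel map $(\rho,\mu):T\to Q$ define

$$L(x,\rho,\mu)=f(x)+\int_T P(g(x,t),\rho(t),\mu(t))\,d\nu(t). \tag{3}$$

**Algorithm 1**

The data are $x_0\in\Omega$, $\tau\in(0,1)$, $\gamma>1$, bounded Borel functions $\rho_1\ge\rho_{\min}$ and $\mu_0>0$ on $T$, and positive tolerances $\varepsilon_k\to0$. For $k=1,2,\dots$ perform the following steps.

**Step 1.** *Subproblem.* Choose a Borel function $\bar\mu_k:T\to[\mu_{\min},\mu_{\max}]$ and write $L_k=L(\cdot,\rho_k,\bar\mu_k)$. Find $x_k\in\Omega$ with

$$\|\mathcal P[x_k-\nabla L_k(x_k)]-x_k\|\le\varepsilon_k. \tag{4}$$

**Step 2.** *Multipliers.* Put $\mu_k(t)=P'(g(x_k,t),\rho_k(t),\bar\mu_k(t))$, so that

$$\nabla L_k(x_k)=\nabla f(x_k)+\int_T\mu_k(t)\nabla g(x_k,t)\,d\nu(t). \tag{5}$$

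**Step 3.** *Penalty parameters.* Choose a bounded Borel function $\rho_{k+1}\ge\rho_k$ such that $\rho_{k+1}(t)\ge\gamma\rho_k(t)$ at every $t$ where one of the following tests fails:

$$g(x_k,t)_+\le\tau\, g(x_{k-1},t)_+,\qquad |g(x_k,t)\mu_k(t)|\le\tau\,|g(x_{k-1},t)\mu_{k-1}(t)|. \tag{6}$$

**Remark.** For finite $T$, the smallest admissible choice in Step 3 gives the algorithm of [8].

**Definition.** A point $x\in\Omega$ is *degenerate* if $-\int\nabla g(x,t)\,d\lambda\in N_\Omega(x)$ for some probability measure $\lambda$ concentrated on $\{t\mid g(x,t)\ge0\}$. A point $x\in F$ is a *KKT point* if $-\nabla f(x)-\int\nabla g(x,t)\,d\lambda\in N_\Omega(x)$ for some finite measure $\lambda$ concentrated on $\{t\mid g(x,t)=0\}$.

For finite $T$ these are the notions used in [8].

**Theorem 1.** *Every step of Algorithm 1 can be carried out.*

*Proof.* The function $L_k$ is $C^1$, so it has a minimizer on $\Omega$, which satisfies (4). The function $\mu_k$ is bounded and Borel, and $\rho_{k+1}=\gamma\rho_k$ is always admissible. □

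We separate the violated constraints from the others by setting

$$T_k=\{t\mid g(x_k,t)>0\},\qquad \Lambda_k=\int_{T_k}\mu_k\,d\nu,\qquad W_k=\int_{T_k}\mu_k(t)\,g(x_k,t)\,d\nu(t).$$

**Lemma 1.** *Assume A1–A3 and let $x_*=\lim_{k\in K}x_k$ for an infinite set $K$.*

*(i) If $Z\subset\{t\mid g(x_*,t)<0\}$ is compact, then $\lim_{k\in K}\int_Z\mu_k\,d\nu=0$.*

*(ii) If $x_*\notin F$, then $\lim_{k\in K}\Lambda_k=\infty$.*

*Proof.* Fix $t$. Either $\rho_k(t)\to\infty$, or (6) holds for all large $k$. In the second case $g(x_k,t)_+\to0$ and $g(x_k,t)\mu_k(t)\to0$.

For $t\in Z$, both cases give $\mu_k(t)\to0$ along $K$, the first one by A3. For large $k\in K$ the values $g(x_k,t)$, $t\in Z$, lie in a fixed compact interval $J\subset(-\infty,0)$. The function $P'$ is bounded on $J\times Q$, because a sequence along which it diverged would have a subsequence contradicting continuity or A3. Dominated convergence gives (i).

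If $g(x_*,t)>0$, the second case is impossible, so $\mu_k(t)\to\infty$ along $K$ by A2. Also $t\in T_k$ for large $k\in K$. When $x_*\notin F$ these $t$ form a nonempty open set, and Fatou's lemma gives (ii). □

The next statement is Theorem 2 of [8] for problem (1), and the argument follows the original one.

**Theorem 2.** *Under A1–A3, each limit point $x_*$ of $\{x_k\}$ is degenerate or is a KKT point.*

*Proof.* Let $x_k\to x_*$ along $K$ and put $p_k=\mathcal P[x_k-\nabla L_k(x_k)]$. Then $p_k\to x_*$ along $K$, and

$$x_k-p_k-\nabla L_k(x_k)\in N_\Omega(p_k). \tag{7}$$

The graph of $N_\Omega$ is closed, and $\nabla g(x_k,\cdot)\to\nabla g(x_*,\cdot)$ uniformly. Let $m_k=\int_T\mu_k\,d\nu$.

Suppose that $\{m_k\}_{k\in K}$ has a bounded subsequence. Then $x_*\in F$ by Lemma 1(ii). Along a further subsequence, $\mu_k\nu$ converges weak\* to a finite measure. By Lemma 1(i) this measure vanishes on the open set $\{t\mid g(x_*,t)<0\}$. Passing to the limit in (5) and (7) shows that $x_*$ is a KKT point.

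Otherwise $m_k\to\infty$ along $K$. A subsequence of $\mu_k\nu/m_k$ converges weak\* to a probability measure, which vanishes on the same open set. Dividing (7) by $m_k$ and passing to the limit shows that $x_*$ is degenerate. □

To go further we measure how strongly $P$ favors large violations over small ones. Fix $B\ge1$. For $s\ge1$ define the *growth function*

$$\psi(s)=\inf\left\{\frac{P'(y',\rho',\mu')}{P'(y,\rho,\mu)}\ \middle|\ \begin{array}{l}(\rho,\mu),(\rho',\mu')\in Q,\quad \rho'\ge\rho/B,\\ y>0,\quad y'\ge sy,\quad P'(y,\rho,\mu)>s\end{array}\right\}. \tag{8}$$

It is nondecreasing, and it is finite by A2.

**Axiom A4:** $M:=\sup\{P'(y,\rho,\mu)\mid y\le0,\ (\rho,\mu)\in Q\}$ is finite, and $\psi(s)>0$ for some $s$.

Under A4 we define the *order* $q$ of $P$, and a finite nonincreasing function $\Gamma\ge1$ on $(0,1]$, by

$$q=\liminf_{s\to\infty}\frac{\log\psi(s)}{\log s}\in[0,\infty],\qquad \Gamma(\sigma)=\inf_{s:\ \psi(s)>0}\left(s+\frac1{\sigma\psi(s)}\right).$$

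Two further quantities depend only on the constraints. For $x\in\Omega\setminus F$, let

$$\sigma(x)=\frac{\nu\{t\mid g(x,t)>V(x)/2\}}{\nu(T)}\in(0,1]$$

be the fraction of nearly most violated constraints. Put $\sigma=1$ on $F$. Let

$$\omega(r)=\sup\{\|\nabla g(x,t)-\nabla g(z,t)\|\mid x,z\in\Omega,\ \|x-z\|\le r,\ t\in T\}.$$

The function $\omega$ is nondecreasing and tends to $0$ at $0$. It is subadditive because $\Omega$ is convex. Hence it is continuous, and $\omega(ar)\le(a+1)\omega(r)$ for $a\ge0$.

We say that $P$ is *compatible* with the constraints if

$$\Gamma(\sigma(x))\,\omega(V(x))\to0\quad\text{as } V(x)\to0,\ x\in\Omega\setminus F. \tag{9}$$

For finite $T$ this always holds, since $\sigma$ is bounded away from zero.

The last two hypotheses concern the iterates, and Section 4 shows how to enforce them:

$$\langle\nabla L_k(x_k),z-x_k\rangle\ge-\varepsilon_k\|z-x_k\|\quad\forall\, z\in\Omega, \tag{10}$$

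$$\rho_k(t)\le B\rho_k(t')\quad\forall\, t,t'\in T_k. \tag{11}$$

**Lemma 2.** *Assume A1–A4. If $V(x_k)>0$ and (11) holds, then*

$$\Lambda_k\le\Gamma(\sigma(x_k))\left(\nu(T)+\frac{2W_k}{V(x_k)}\right). \tag{12}$$

*Proof.* Write $V=V(x_k)$ and $\sigma=\sigma(x_k)$, and take $s\ge1$ with $\psi(s)>0$. We split $T_k$ into three parts.

The points with $g(x_k,t)\ge V/(2s)$ contribute at most $2sW_k/V$ to $\Lambda_k$. Among the others, the points with $\mu_k(t)\le s$ contribute at most $s\nu(T)$.

Let $t$ be one of the remaining points, so that $0<g(x_k,t)<V/(2s)$ and $\mu_k(t)>s$. If $g(x_k,t')>V/2$, then $g(x_k,t')\ge s\,g(x_k,t)$, and $\rho_k(t')\ge\rho_k(t)/B$ by (11). By (8), $\mu_k(t')\ge\psi(s)\mu_k(t)$. Integration over these $t'$ gives

$$W_k\ge\frac V2\,\sigma\,\nu(T)\,\psi(s)\,\mu_k(t).$$

So the third part contributes at most $2W_k/(V\sigma\psi(s))$. Altogether,

$$\Lambda_k\le\left(s+\frac1{\sigma\psi(s)}\right)\left(\nu(T)+\frac{2W_k}V\right),$$

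and we take the infimum over $s$. □

**Lemma 3.** *Assume A1–A4 and let $e_k=\nabla f(x_k)+\int_{T\setminus T_k}\mu_k(t)\nabla g(x_k,t)\,d\nu(t)$. Then $\{e_k\}$ is bounded. If (10) holds, then for every $z\in F$,*

$$0\le W_k\le\langle e_k,z-x_k\rangle+\big(\varepsilon_k+\Lambda_k\,\omega(\|z-x_k\|)\big)\|z-x_k\|. \tag{13}$$

*Proof.* Boundedness follows from $0\le\mu_k\le M$ on $T\setminus T_k$. For $z\in F$, the mean value theorem gives

$$0\ge g(z,t)\ge g(x_k,t)+\langle\nabla g(x_k,t),z-x_k\rangle-\omega(\|z-x_k\|)\|z-x_k\|.$$

Multiply by $\mu_k(t)$ and integrate over $T_k$. By (5), the term with the gradient becomes $\langle\nabla L_k(x_k)-e_k,z-x_k\rangle$. Now apply (10). □

**Theorem 3.** *Assume that $P$ satisfies A1–A4 and (9). Let $\{x_k\}$ be generated by Algorithm 1 and let $x_*=\lim_{k\in K}x_k$, where (10) and (11) hold for all $k\in K$. Then at least one of the following is true:*

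*(a) $x_*$ is degenerate and infeasible and, if $F\neq\emptyset$, the distance $r=\operatorname{dist}(x_*,F)$ satisfies*

$$V(x_*)\le2\,\Gamma(\sigma(x_*))\,r\,\omega(r); \tag{14}$$

*(b) $x_*$ is degenerate and feasible, and the error bound (2) fails at $x_*$;*

*(c) $x_*$ is a KKT point of (1).*

*Moreover, if $x_*$ is feasible and satisfies (2), then $\int_T\mu_k\,d\nu=O(\Gamma(\sigma(x_k)))$ along $K$. For finite $T$ this means that the multipliers are bounded along $K$.*

*Proof.* All limits are taken along $K$. Write $V_k=V(x_k)$ and $\Gamma_k=\Gamma(\sigma(x_k))$. In view of Theorem 2, two cases need attention.

*Case 1: $x_*$ is infeasible and $F\ne\emptyset$.* By Lemma 1(ii), $\Lambda_k\to\infty$. Using (13) with a point $z\in F$ nearest to $x_*$, we get

$$\limsup W_k/\Lambda_k\le r\,\omega(r).$$

Fatou's lemma gives $\liminf\sigma(x_k)\ge\sigma(x_*)$. Hence $\limsup\Gamma_k\le s+1/(\sigma(x_*)\psi(s))$ for each $s$ with $\psi(s)>0$, and so $\limsup\Gamma_k\le\Gamma(\sigma(x_*))$. Dividing (12) by $\Lambda_k$ and passing to the limit yields (14).

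*Case 2: $x_*$ is feasible and satisfies (2).* We first estimate the multipliers. If $V_k=0$, then $\Lambda_k=0$. If $V_k>0$ and $k$ is large, there is $z\in F$ with $\|z-x_k\|\le\kappa V_k$, and (13) gives

$$W_k/V_k\le\kappa\big(\|e_k\|+\varepsilon_k+(\kappa+1)\Lambda_k\,\omega(V_k)\big).$$

By (12), for a constant $C$,

$$\Lambda_k\le C\,\Gamma_k+2\kappa(\kappa+1)\,\Gamma_k\,\omega(V_k)\,\Lambda_k .$$

By (9), $\Gamma_k\omega(V_k)\to0$. Therefore $\Lambda_k\le2C\Gamma_k$ for large $k$. Since $\int_T\mu_k\,d\nu\le M\nu(T)+\Lambda_k$, the multiplier estimate follows. We also obtain

$$\Lambda_k\,\omega(V_k)\to0. \tag{15}$$

We now prove (c). If $V_k=0$ for infinitely many $k\in K$, then $\int_T\mu_k\,d\nu$ has a bounded subsequence, and the proof of Theorem 2 gives (c). So assume that $V_k>0$ for all $k\in K$. Then the compact set $I=\{t\mid g(x_*,t)=0\}$ is nonempty.

Passing to a subsequence, the restrictions of $\mu_k\nu$ to $T\setminus T_k$ converge weak\* to a finite measure $\lambda$. By Lemma 1(i), $\lambda$ is concentrated on $I$. Hence

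$$e_k\to e:=\nabla f(x_*)+\int_I\nabla g(x_*,t)\,d\lambda(t). \tag{16}$$

Let $G$ be the convex hull of $\{0\}\cup\{\nabla g(x_*,t)\mid t\in I\}$, which is compact. Put $\beta(w)=\max_{v\in G}\langle v,w-x_*\rangle\ge0$. We claim that

$$\langle e,w-x_*\rangle+\kappa\|e\|\,\beta(w)\ge0\quad\forall\, w\in\Omega. \tag{17}$$

Fix $w\in\Omega$, $R>0$ and $\eta>0$. The points $w_k=x_k+RV_k(w-x_k)$ tend to $x_*$ and belong to $\Omega$ for large $k$. The open set

$$U=\{t\mid\langle\nabla g(x_*,t),w-x_*\rangle<\beta(w)+\eta\}$$

contains $I$. On the compact set $T\setminus U$ we have $g(x_*,\cdot)<0$, and so $g(w_k,\cdot)<0$ there for large $k$. On $U$, the mean value theorem and the uniform continuity of $\nabla g$ give $g(w_k,\cdot)\le V_k+RV_k(\beta(w)+2\eta)$ for large $k$. By (2) there are points $z_k\in F$ with

$$\|z_k-w_k\|\le\kappa V_k\big(1+R(\beta(w)+2\eta)\big).$$

In particular $\|z_k-x_k\|=O(V_k)$, so $\Lambda_k\,\omega(\|z_k-x_k\|)\to0$ by (15). Taking $z=z_k$ in (13), we obtain

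$$0\le RV_k\langle e_k,w-x_k\rangle+\kappa\|e_k\|V_k\big(1+R(\beta(w)+2\eta)\big)+o(V_k).$$

Divide by $RV_k$ and let $k\to\infty$. Then let $R\to\infty$ and $\eta\to0$. This proves (17).

The left side of (17) is a finite convex function of $w$ that vanishes at $x_*$. Its subdifferential at $x_*$ is $e+\kappa\|e\|G$. Since $x_*$ minimizes it on $\Omega$, there is $v\in G$ with

$$-e-\kappa\|e\|v\in N_\Omega(x_*).$$

The vector $v$ is a finite nonnegative combination of gradients $\nabla g(x_*,t)$ with $t\in I$. Together with (16), this is the KKT condition. □

**Corollary 1.** *Under the hypotheses of Theorem 3, each feasible point that satisfies the error bound has a neighborhood in which $x_*$ can only be a KKT point. The neighborhood does not depend on $f$ or on the sequence.*

*Proof.* The error bound persists at nearby feasible points, which excludes (b). At a nearby infeasible $x_*$ we have $r\le\kappa V(x_*)$, so (14) gives $1\le2\kappa(\kappa+1)\Gamma(\sigma(x_*))\omega(V(x_*))$. By (9), this is false in a small enough neighborhood. □

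**Remark.** For finite $T$ and PHR, the multiplier estimate in Case 2 corresponds to the passage from the error bound to bounded multipliers in [5]. The proof of (17) is Clarke's exact penalization argument [11], applied at the scale $V(x_k)$. At that scale (15) can take the place of bounded multipliers.

## 3 Classification of Augmented Lagrangians

### 3.1 Index sets

Suppose that, for some $\alpha\in(0,1]$, $d\ge0$ and $H,c_0>0$,

$$\omega(r)\le Hr^\alpha\quad\forall\, r\ge0,\qquad \sigma(x)\ge c_0V(x)^d\quad\forall\, x\in\Omega\setminus F. \tag{18}$$

**Proposition 1.** *Let $P$ satisfy A1–A4 and have order $q$. If (18) holds and $d<\alpha(q+1)$, then (9) holds.*

*Proof.* If $q=0$, take $q'=0$. Otherwise take $q'\in(0,q)$ with $d<\alpha(q'+1)$. In both cases there are $c>0$ and $s_0\ge1$ such that $\psi(s)\ge cs^{q'}$ for $s\ge s_0$. The choice $s=s_0\sigma^{-1/(q'+1)}$ gives

$$\Gamma(\sigma)=O\big(\sigma^{-1/(q'+1)}\big). \tag{19}$$

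So the product in (9) is $O(V(x)^{\alpha-d/(q'+1)})$, which tends to zero. □

The exponent $d$ is easy to find in the usual situations. In both of the following, components of dimension zero are ordinary constraints with unit mass.

- *Boxes.* Let $T$ be a finite disjoint union of boxes of dimension at most $D$, with their Lebesgue measures. Let $g$ be Lipschitz in $t$, uniformly in $x$. Then $g(x,\cdot)>V(x)/2$ on a ball about a maximizer, with radius proportional to $V(x)$. So $d=D$ is admissible.
- *Closed manifolds.* Let $T$ be a finite disjoint union of compact smooth Riemannian manifolds without boundary, of dimension at most $D$, with their volume measures. Let $g$ have uniformly bounded second derivatives in $t$. The derivative in $t$ vanishes at a maximizer, so the radius is now proportional to $V(x)^{1/2}$. So $d=D/2$ is admissible.

Estimates of this kind are used for state-constrained control problems in [14]. The fact that integral penalties give too little weight to violations on small sets is discussed in [12].

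### 3.2 Penalty functions

We use the labels $P_i$ and $\theta_j$ of [8, Section 3]. In each of the 56 methods that satisfy A1–A3, $P'$ is nondecreasing in $y$ and $P'(0,\rho,\mu)=\mu$. Hence $M=\mu_{\max}$.

For $P_1,\dots,P_8$ one has $P'(y,\rho,\mu)=\varphi(\rho y,\mu)$. For $u\ge0$ the corresponding functions $\varphi(u,\mu)$ are, in this order,

$$\mu+u+3u^2,\qquad \mu+2\mu u+\tfrac12u^2,\qquad \mu+2\mu u,\qquad \mu+\theta'(u),$$

$$\mu\theta'(u),\qquad \mu\theta'(\mu u),\qquad \mu\theta'(u/\mu),\qquad \theta'(u+\tilde y)\ \text{ with } \theta'(\tilde y)=\mu .$$

*Power growth.* Suppose that $cu^q\le\varphi(u,\mu)\le Cu^q$ for $u\ge1$, uniformly in $\mu$, with $q>0$. Let $s\ge\max\{B,C\}$. In (8) we then have $u=\rho y>1$ and $\rho'y'\ge su/B$, so $\psi(s)\ge(c/C)(s/B)^q$. Taking $y'=sy$ and $\rho'=\rho$ gives $\psi(s)\le(C/c)s^q$. Thus A4 holds, the order is $q$, and (19) holds with $q'=q$.

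*Exponential growth.* Suppose that $ce^{au}\le\varphi(u,\mu)\le Ce^{bu}$ for $u\ge1$, with $a>0$. For large $s$ we again have $u>1$ in (8), and $\psi(s)\ge(c/C)e^{as/B-b}$. Thus A4 holds, $q=\infty$, and $\Gamma(\sigma)=O(\log(2/\sigma))$.

By inspection of the functions $\theta_j$, each of the 53 methods based on $P_1,\dots,P_8$ has one of these two kinds of growth, as recorded in Table 1.

*The function $P_9$.* Here $P'=\rho\,\theta'(\rho y+\tilde y)$ with $\theta'(\tilde y)=\mu/\rho$. The function $\theta'$ is increasing, $0<\theta'<1$ and $\theta'(0)=1/2$. The definition needs $\rho>\mu$, so we take $\rho_{\min}\ge2\mu_{\max}$. Then $\tilde y\le0$.

For $\theta_{17}$ and $\theta_{18}$ we have $\frac12\min\{e^u,1\}\le\theta'(u)\le\min\{e^u,1\}$. So $P'$ is within a factor $2$ of $\min\{\mu e^{\rho y},\rho\}$, which gives $\psi(B)>0$.

For $\theta_{16}$ we have $1\le(u^2+4)\theta'(u)\le2$ when $u\le0$. Put $\ell(u)=((-u)_+^2+4)^{1/2}$. Then $\ell$ is $1$-Lipschitz, $\theta'\le4/\ell^2$ everywhere, and $\rho/\mu\le\ell(\tilde y)^2\le2\rho/\mu$. If $0<\rho y\le\ell(\tilde y)/2$, it follows that $P'\le16\mu$. Hence, for $s\ge16\mu_{\max}$, every $y$ in (8) exceeds $(4\rho\mu_{\max})^{-1/2}$. For large $s$ this gives

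$$\rho'y'\ge s\left(\frac{\rho'}{4B\mu_{\max}}\right)^{1/2}\ge\left(\frac{2\rho'}{\mu_{\min}}\right)^{1/2}\ge|\tilde y(\rho',\mu')| .$$

So $P'(y',\rho',\mu')\ge\rho'/2$, and $\psi(s)\ge1/(2B)$.

In all three cases $P'\le\rho$ and $|\tilde y|=O(\sqrt\rho)$. So $P'\ge\rho/2$ for fixed $y>0$ and large $\rho$, and $\psi\le2$. Thus A4 holds, $q=0$, and (19) holds with $q'=0$.

Table 1 combines these orders with Proposition 1.

| Methods | Number | $q$ | Boxes | Closed manifolds |
|---|---|---|---|---|
| Those that use $\theta_3,\theta_4,\theta_5$ or $\theta_7$ (including the exponential method) | 12 | $\infty$ | every $D$ | every $D$ |
| $P_1$, $P_2$ | 2 | $2$ | $D\le2$ | $D\le5$ |
| PHR, $P_3$, and those that use $\theta_6,\theta_8,\dots,\theta_{15}$ | 38 | $1$ | $D\le1$ | $D\le3$ |
| $(P_4,\theta_2)$ | 1 | $1/3$ | $D\le1$ | $D\le2$ |
| Those that use $P_9$ | 3 | $0$ | $D=0$ | $D\le1$ |

Table 1: Dimensions of the index set for which Theorem 3 applies when $\alpha=1$. By Theorem 4, none of the bounds can be increased.

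The order also matters for finite $T$, where it controls how close an infeasible limit point can be to $F$.

**Corollary 2.** *Let $T=\{1,\dots,m\}$ with the counting measure. Suppose that $F\neq\emptyset$, $\operatorname{dist}(\cdot,F)\le\kappa V$ on $\Omega$, and $\omega(r)\le Hr^\alpha$. For any of the 56 methods, if (10) and (11) hold for all $k$, then each limit point $x_*$ is a KKT point or satisfies*

$$\operatorname{dist}(x_*,F)^\alpha\ge\frac1{2\kappa H\,\Gamma(1/m)}. \tag{20}$$

*Here $\Gamma(1/m)=O(m^{1/(q+1)})$ for the methods of finite order, and $\Gamma(1/m)=O(\log 2m)$ for the other twelve.*

*Proof.* Alternative (b) of Theorem 3 is excluded. In (14) use $V(x_*)\ge r/\kappa$ and $\sigma(x_*)\ge1/m$. □

## 4 Implementation

### 4.1 Solving the subproblem

Condition (10) says that $-\nabla L_k(x_k)$ is within $\varepsilon_k$ of $N_\Omega(x_k)$. Every stationary point of the subproblem satisfies it. It implies (4), because

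$$\|x_k-p_k\|^2\le\langle\nabla L_k(x_k),x_k-p_k\rangle\le\varepsilon_k\|x_k-p_k\|.$$

If $x_*$ is interior to $\Omega$, then (7) shows that (4) implies (10) for large $k\in K$. On the boundary, (4) is not enough (Example 3).

The integrals need not be exact. If (10) is verified with a quadrature whose error in the gradient is at most $\varepsilon_k$, then (10) holds with $2\varepsilon_k$.

### 4.2 Updating the penalty parameters

To guarantee (11) for $k\ge2$, first apply the rule of [8], which multiplies $\rho_k(t)$ by $\gamma$ exactly where (6) fails. Call the result $\tilde\rho$, and set

$$\rho_{k+1}(t)=\max\{\tilde\rho(t),\ \sup\tilde\rho/B\}.$$

The choice $B=1$ gives a single penalty parameter, and any finite $B$ is allowed.

## 5 Counterexamples

We say that $P$ is of *power type* with exponent $q\ge0$ if there are $p,c,C>0$ such that, for all $y>0$ and $(\rho,\mu)\in Q$,

$$P'(y,\rho,\mu)\le C(1+\rho^py^q),\qquad P'(y,\rho,\mu)\ge c\rho^py^q\ \text{ if }\rho\ge\bar\rho(y), \tag{21}$$

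where the threshold $\bar\rho(y)$ depends only on $y$. By Section 3.2, the 44 methods of finite order in Table 1 are of power type, with exponent equal to their order. One takes $p=q$, except for $P_9$, where $p=1$.

**Theorem 4.** *Let $P$ satisfy A1–A4, and let $\alpha\in(0,1]$ and $d>0$. Assume one of the following:*

*(i) $P$ is of power type with exponent $q$, and $d\ge\alpha(q+1)$;*

*(ii) $P'(y,\rho,\mu)=\varphi(\rho y,\mu)$ with $\varphi$ nondecreasing in its first argument, $P$ has finite order $q$, and $d>\alpha(q+1)$.*

*Then there is a problem (1) that satisfies (18) and $\operatorname{dist}(\cdot,F)=V$ on $\Omega$, and for which a run of Algorithm 1 converges to a feasible point that is not a KKT point. In this run every $x_k$ is a local minimizer of $L_k$, and (10) and (11) hold.*

*In case (i), such a run exists for every rule for choosing $\bar\mu_k$ and $\rho_k$ that keeps $\sup\rho_k\le B\inf\rho_k$, provided that $\rho_1$ is large enough.*

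*Proof.* Take a compact index set $T_0$ and a continuous function $b\ge0$ on it such that

$$c_1r^d\le\nu\{t\in T_0\mid b(t)<r\}\le c_2r^d\quad\text{for } 0<r\le1,$$

with $c_1,c_2>0$. For any $d$ one may use $T_0=[0,1]$ and $b(t)=t^{1/d}$. For the two columns of Table 1, use $T_0=[0,1]^D$ with $b(t)=t_1+\dots+t_D$, so that $d=D$, or the $D$-dimensional unit sphere with $b(t)=1-t_1$, so that $d=D/2$. Let $T$ consist of $T_0$ and an isolated point $*$ of mass one.

Define $h(x)=x^{1+\alpha}(2+\sin(5\log x))$ for $x>0$, and $h(x)=0$ otherwise. Since $h'(x)=O(x^\alpha)$ and $h''(x)=O(x^{\alpha-1})$ for $x>0$, the derivative $h'$ is $\alpha$-Hölder. Let $A\ge1$, to be chosen below, and let $\delta=(3A)^{-1/\alpha}$. Consider

$$\text{Minimize } x\quad\text{subject to}\quad x-b(t)\le0\ \ \forall\, t\in T_0,\qquad Ah(x)\le0,\qquad x\in[-\delta,\delta].$$

Here $F=[-\delta,0]$ and $V(x)=x_+=\operatorname{dist}(x,F)$, and (18) holds. The origin is not a KKT point: it is interior to $\Omega$, $f'=1$, and every constraint has a nonnegative derivative there.

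Let $a_j=e^{-(2j+1)\pi/5}$ and $a_j'=e^{\pi/5}a_j$, for $j\ge j_0$, where $j_0$ is such that $a'_{j_0}<\delta$. Then

$$h(a_j)=2a_j^{1+\alpha},\qquad h'(a_j)=(2\alpha-3)a_j^\alpha\le-a_j^\alpha,\qquad h'(a_j')>0.$$

Let $L'$ be the derivative in $x$ of $L(\cdot,\rho,\bar\mu)$. For all parameters, $L'(a_j')\ge1$. At $a=a_j$,

$$L'(a)\le1+M\nu(T)+\int_{\{b<a\}}P'(a-b(t),\rho(t),\bar\mu(t))\,d\nu-Aa^\alpha P'(2Aa^{1+\alpha},\rho(*),\bar\mu(*)). \tag{22}$$

Whenever the right side is negative, a minimizer of $L$ on $[a_j,a_j']$ lies in the open interval. It is then a local minimizer of the subproblem, and it satisfies (4) and (10).

*Case (i).* Suppose that $\sup\rho\le B\inf\rho$. By (21), for $\rho(*)\ge\bar\rho(2Aa^{1+\alpha})$ the right side of (22) is at most

$$1+(M+C)\nu(T)+\rho(*)^p\,a^q\left(CB^pc_2\,a^d-cA(2A)^q\,a^{\alpha(q+1)}\right).$$

Choose $A$ with $cA(2A)^q>CB^pc_2$. Since $a\le1$ and $d\ge\alpha(q+1)$, the last factor is negative. So there is an increasing sequence $R_j\to\infty$ such that $L'(a_j)<0$ whenever $\rho(*)\ge R_j$.

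Let $\rho_1(*)\ge R_{j_0}$. At iteration $k$, take the largest $j$ with $R_j\le\rho_k(*)$, and let $x_k$ be a local minimizer in $(a_j,a_j')$. If $\rho_k(*)$ were bounded, $h(x_k)$ would stay away from zero. Then (6) would fail at $*$ infinitely often, which contradicts boundedness. Hence $\rho_k(*)\to\infty$ and $x_k\to0$.

*Case (ii).* Take $A=1$, choose $q'>q$ with $\alpha(q'+1)<d$, and fix $R>\max\{B,\,2+2M\nu(T)\}$. There are arbitrarily large $s$ with $\psi(s)<s^{q'}$. For such $s$, by (8) and monotonicity, there are $u>0$ and $\mu,\mu'\in[\mu_{\min},\mu_{\max}]$ with

$$\varphi(u,\mu)>s,\qquad\varphi(su/B,\mu')\le s^{q'}\varphi(u,\mu).$$

Since $a_j/a_{j+1}<4$, for large $s$ we can choose $a=a_j$ with $R/s\le a^\alpha\le4R/s$. Use the constant penalty parameter $\rho=u/(2a^{1+\alpha})$, and put $\bar\mu(*)=\mu$ and $\bar\mu=\mu'$ on $T_0$. Then $\rho a\le su/B$, and (22) gives

$$L'(a)\le1+M\nu(T)-a^\alpha\varphi(u,\mu)\big(1-c_2a^{d-\alpha}s^{q'}\big).$$

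Here $a^\alpha\varphi(u,\mu)\ge R$ and $a^{d-\alpha}s^{q'}=O(s^{q'+1-d/\alpha})\to0$. So $L'(a)<0$ when $s$ is large.

As $s\to\infty$ we have $a\to0$, and $u\to\infty$ by the continuity of $\varphi$. Hence $\rho\to\infty$. Select values $s_k\to\infty$ whose parameters satisfy $\rho_1\ge\rho_{\min}$ and $\rho_{k+1}\ge\gamma\rho_k$. The corresponding local minimizers form a run of Algorithm 1 that converges to $0$. □

**Remark.** Consider the functions $P$ that satisfy A1–A4 and have $P'=\varphi(\rho y,\mu)$ nondecreasing in $y$. By Theorems 3 and 4 and Proposition 1, such a function has the error-bound guarantee for all exponents in (18) if and only if its order is infinite.

**Remark.** For penalties of power type, the power of $m$ in (20) is optimal. In the construction above take $A=1$, the single constraint $x\le0$, and $m-1$ copies of $h(x)\le0$. The constants $\kappa$ and $H$ do not depend on $m$. If $\sup\rho\le B\inf\rho$ and $\inf\rho$ is large, (21) gives

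$$L'(a_j)\le1+C+(\inf\rho)^p\,a_j^q\left(CB^p-c(m-1)a_j^{\alpha(q+1)}\right).$$

For large $m$, the last factor is negative for some $a_j=O(m^{-1/(\alpha(q+1))})$. With $\rho_1$ large, a run can then stay in $(a_j,a_j')$ forever. Its limit points are infeasible and lie at distance $O(m^{-1/(\alpha(q+1))})$ from $F$.

The remaining examples use PHR with a constant $\bar\mu$ and $\rho_k=\gamma^{k-1}\rho_1$, where $\rho_1$ is a large constant. The tolerances $\varepsilon_k\to0$ are chosen at least as large as the residuals of the points displayed.

**Example 1** (failure of PHR with bilinear data). Minimize $-u-\frac76v$ over $[-1,1]\times[0,1]$ subject to

$$uv\le0,\qquad v-t_1-t_2\le0\quad\forall\, t\in[0,1]^2 .$$

Then $V=v=\operatorname{dist}(\cdot,F)$. Let $x_k=(r_k,r_k)$ with $\rho_kr_k^3=1$. We have

$$\nabla L_k(x_k)=\left(-1,-\tfrac76\right)+(\bar\mu r_k+1)(1,1)+\tfrac16(1+\bar\mu r_k^2)^3\,(0,1)\to0 .$$

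The limit $(0,0)$ is not a KKT point, because all constraint gradients and all normals to $\Omega$ there have first component zero. By Corollary 1, no method in the first two rows of Table 1 can have this limit point under (10) and (11).

**Example 2** (unbounded multipliers under Theorem 3). Minimize $-u$ over $[0,1]\times[-1,1]$ subject to

$$u^2+v\le0,\qquad u^2-v\le0,\qquad u-t^{2/3}\le0\quad\forall\, t\in[0,1].$$

Here $F=\{0\}$ and $V\ge\max\{u,|v|\}$. Condition (18) holds with $\alpha=1$ and $d=3/2$, so Theorem 3 applies. Let $x_k=(r_k,0)$ with $\rho_kr_k^{5/2}=5/2$. The second component of $\nabla L_k(x_k)$ is zero, and the first is

$$-1+\tfrac25\rho_k(r_k+\bar\mu/\rho_k)^{5/2}+4r_k(\bar\mu+\rho_kr_k^2)\to0 .$$

The multipliers of the first two constraints equal $\bar\mu+\frac52r_k^{-1/2}$ and tend to infinity.

**Example 3** (condition (10) cannot be replaced by (4)). Minimize $-u$ over $[\frac12,2]\times[0,1]$ subject to $uv\le0$. The error bound holds with $\kappa=2$. Let $x_k=(1,r_k)$, where $r_k>0$ solves $r_k(\bar\mu+\rho_kr_k)=1$. Then $\nabla L_k(x_k)=(0,1/r_k)$, so the residual in (4) is at most $r_k$, which tends to zero. The limit $(1,0)$ is not a KKT point.

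**Example 4** (condition (11) cannot be omitted). Minimize $x$ over $[-\frac13,\frac13]$ subject to $x\le0$ and $h(x)\le0$, with $\alpha=1$. Give the two constraints the parameters $\rho_k$ and $k\rho_k$, as Step 3 allows. Then

$$L_k'(a_j)\le1+\bar\mu+\rho_ka_j(1-2ka_j^2),$$

which is negative for each fixed $j$ when $k$ is large. As in the proof of Theorem 4, there are local minimizers of the subproblems that converge to the non-KKT point $0$.

## 6 Conclusions

The convergence theorem of [8] holds for constraints indexed by a compact metric space. Under Axiom A4 and conditions (9)–(11), the error bound can replace nondegeneracy at feasible limit points, and it also excludes nearby infeasible ones. For penalties of power type and the class of problems defined by (18), the methods of Table 1 have this guarantee exactly when $d<\alpha(q+1)$. For Lipschitz data indexed by $D$-dimensional boxes, $D\ge1$, no transcendental function is needed, since $P'=\mu(1+\rho y)_+^D$ has order $D$.

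The scope of these results is limited in three ways.

1. For PHR with finitely many constraints and one penalty parameter, the constraint qualification of [4] is already the weakest possible, and we do not improve it. The advance concerns the other penalty functions, infinite index sets and the dependence on the number of constraints.

2. Theorem 2 covers every run of the algorithm of [8], but Theorem 3 covers only the runs that satisfy (10) and (11). Enforcing these conditions may require the changes described in Section 4.

3. The counterexamples exhibit admissible runs. They do not show that a particular inner solver produces them, and they do not contradict the good numerical performance of PHR reported in [8].
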